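# Exact Guaranteed Margins of Optimal Stabilizers with Nonquadratic Control Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic regulator tolerates every stable actuator $\Delta$ with $\operatorname{Re}\Delta(i\omega)\ge 1/2$. We determine what replaces this guarantee for single-input plants, stable rational actuators, and an even, strictly convex, superlinear control cost $\gamma$. An actuator preserves global asymptotic stability for all regulators that are optimal for some $q(x)+\gamma(u)$, with a $C^1$ value function, if and only if it satisfies one integral inequality. The main result is that this inequality remains necessary for *linear plants with quadratic state cost*, up to arbitrarily small changes of the actuator, when $\gamma$ is real analytic with $\gamma''>0$ away from zero. The guaranteed disk margin is positive exactly when $\gamma$ lies between two positive multiples of $u^2$, and only quadratic costs attain Kalman's value. In particular, for $\gamma(u)=|u|^p$ with $1<p<\infty$, $p\neq2$, an actuator arbitrarily close to the identity in $H_\infty$ makes the optimal regulator of some linear plant lose global asymptotic stability.

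## 1. Introduction

**Background.** A main reason for wanting a stabilizer to be optimal is that optimality certifies robustness. Kalman [3] showed that a single-input linear-quadratic regulator has gain margin $(1/2,\infty)$ and phase margin $60^\circ$, whatever the plant and the state cost. These margins persist for nonlinear plants as long as the control cost is quadratic [5, 7, 8]. They are the usual justification of inverse optimal design, in which the state cost is not chosen by the user.

Krstić and Bhan [1] make the control cost a design parameter. From a function $\gamma$ they form the contractor $\Theta(s)=s-\gamma(s)/\gamma'(s)$ and the expander $\kappa=\Theta^{-1}$. Applied to the minimum-norm controller of a control Lyapunov function (CLF), the expander gives a feedback that minimizes $\int[q(x)+r(x)\gamma(u)]\,dt$ for induced $q$ and $r$. This raises the question of what robustness is certified by optimality for a given $\gamma$.

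**This paper's aim and results.** We answer the question for stable rational dynamics $\Delta$ between the controller and a single-input plant. If the weight $r(x)$ is left free, no dynamic actuator is certified. If $r\equiv1$, the certified actuators are exactly those for which
$$
\int\gamma'(y)\,\big(\Delta y-\Theta(y)\big)\,dt\ \ge\ 0\qquad\text{for all test signals } y .
$$

One might expect this condition to be conservative for linear plants. The main theorem shows that, for analytic $\gamma$, it is not. Arbitrarily close to any actuator that violates it, there is one that sustains a nonzero periodic solution in the optimal loop of a controllable linear plant with quadratic state cost. The resulting limits on robustness therefore apply to direct, convex optimal control as well as to inverse optimal designs.

**Related literature.** Margins for quadratic control costs are treated in [3, 4, 5, 7, 8]. Gain margins beyond the quadratic case appear in [6] and, for recent inverse optimal designs, in [10]. The sufficiency half of Theorem 1 is the classical dissipativity argument, which Hamzi and Praly [9] develop for general supply rates. That a state-dependent weight can destroy the disk margin is pointed out in [8]. The contractor and expander come from [1, 2].

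Negative results are known for output feedback, in Doyle's example [11], and for several inputs with a nondiagonal control weight [12]; see [13] for a recent account. The regulators here have full state feedback and one input. The mechanism is nevertheless related to that of [12]: a nonquadratic cost couples the harmonics of one signal much as a nondiagonal weight couples input channels. We know of no earlier necessary condition for dynamic margins under nonquadratic costs.

**Paper's specific contributions.**

- *The exact set of tolerated actuators.* Theorem 1 identifies it for each admissible $\gamma$.
- *The margins as functions of the cost.* Theorem 2 gives the guaranteed radii in the peak-to-peak and $H_\infty$ norms. For $|u|^p$ it also gives the exponent at which the $H_\infty$ margin decays with the order of the actuator.
- *Necessity for linear plants.* Theorem 3 shows that, for analytic $\gamma$, the two radii do not improve when the plant is linear and the state cost quadratic.

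**Organization of the paper.** Section 2 introduces the inequality, and Section 3 shows that it characterizes the tolerated actuators. Section 4 computes the margins. Section 5 states the main theorem, which is proved in Section 6.

## 2. The Contractor Inequality

As in [1], let $\gamma(0)=0$ and $\gamma'\in\mathcal K_\infty$, with $\gamma''$ continuous and positive on $(0,\infty)$. Extend $\gamma$ and its Legendre transform $\ell\gamma$ to even functions, and $\Theta,\kappa$ to odd ones. Put $\psi:=(\ell\gamma)'=(\gamma')^{-1}$. Then
$$
\gamma'(s)\Theta(s)=s\gamma'(s)-\gamma(s)=\ell\gamma(\gamma'(s)).\tag{1}
$$

Consider $\dot x=f(x)+g(x)u$, with $u$ scalar, $f,g$ continuous and $f(0)=0$. Suppose that
$$
L_fV-\ell\gamma(L_gV)+q=0,\tag{2}
$$
where $V$ is $C^1$, positive definite and proper, and $q$ is continuous and positive definite. We call the plant together with the feedback $k=-\psi(L_gV)$ a **$\gamma$-regulator**. This feedback minimizes $\int_0^\infty[q(x)+\gamma(u)]\,dt$ among controls that drive $x$ to zero. It is the law $\kappa(u_0)$ of [1], with $u_0=\Theta(k)$ and $r\equiv1$. By (1) and (2), for any input,
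$$
\dot V=-q-\gamma'(k)\,\big(u-\Theta(k)\big).\tag{3}
$$

An **actuator** is a stable, proper, real-rational transfer function $\Delta$, acting by $\Delta y=dy+h*y$. We use the norms
$$
\|\Delta\|_\infty=\sup_\omega|\Delta(i\omega)|\ \le\ \|\Delta\|_1=|d|+\|h\|_{L^1}.
$$
A regulator **tolerates** $\Delta$ if the loop $u=\Delta\,k(x)$, with a minimal realization of $\Delta$, is globally asymptotically stable.

A *test signal* is a bounded measurable function on $\mathbb R$ with compact support. Let $\mathcal M_\gamma$ be the set of actuators such that, for every test signal,
$$
\boxed{\,I_\Delta(y):=\int\gamma'(y)\big(\Delta y-\Theta(y)\big)\,dt=\int\big[\gamma(y)+\gamma'(y)\,(\Delta-1)y\big]\,dt\ \ge 0\,}\tag{4}
$$
This set is closed in both norms. For quadratic $\gamma$, it consists of the actuators with $\operatorname{Re}\Delta(i\omega)\ge1/2$ for all $\omega$.

For periodic signals, $\langle\cdot\rangle$ denotes the mean and $\Delta y$ the periodic response. We write $\bar I_\Delta(y)$ for the mean of the integrand in (4).

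**Lemma 1.** *If $\Delta\in\mathcal M_\gamma$, then $\bar I_\Delta(y)\ge0$ for every bounded periodic $y$. For any actuator and test signal with $I_\Delta(y)\neq0$, and all large $T$, there is a continuous $\tilde y$ with $\tilde y(t+T/2)=-\tilde y(t)$ such that $\bar I_\Delta(\tilde y)$ has the sign of $I_\Delta(y)$.*

*Proof.* Since $h$ decays exponentially, restricting a periodic $y$ to $n$ periods gives a test signal with $I_\Delta=n\,(\text{period})\,\bar I_\Delta(y)+O(1)$. This proves the first claim. For the second, we may take $y$ continuous, by bounded approximation. Set $\tilde y=\sum_{n\in\mathbb Z}(-1)^ny(\cdot-nT/2)$. Then $T\bar I_\Delta(\tilde y)\to2I_\Delta(y)$. ∎

## 3. Actuators Tolerated by All Optimal Stabilizers

**Theorem 1 (Exact set of tolerated actuators).** *For every $\gamma$ as in Section 2, the following hold.*

1. *An actuator is tolerated by every $\gamma$-regulator if and only if it belongs to $\mathcal M_\gamma$.*
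2. *For every nonconstant actuator, there are a planar plant and a CLF for which the weighted optimal feedback $\kappa(u_0)$ of [1, Theorem 1] does not tolerate it.*

*Proof.* Let $\Delta\in\mathcal M_\gamma$ have state $\xi$. Choose an input on $[-1,0]$, bounded by $C|\xi_0|$, that steers $\xi$ from $0$ to $\xi_0$. Continue it by $k(x(\cdot))$ on $[0,t]$ and by zero afterwards. Applying (4) to this signal and integrating (3) gives
$$
V(x(t))+\int_0^tq(x)\,d\tau\le V(x_0)+\alpha(|\xi_0|)
$$
for some $\alpha\in\mathcal K_\infty$. Since $k$ is continuous, $k(0)=0$ and $\Delta$ is stable, the origin is stable and all solutions are bounded. Barbalat's lemma gives $x\to0$, and then $\xi\to0$.

One construction gives both negative statements. Suppose that $y$ and $r>0$ are continuous $2\pi$-periodic functions of $\theta=\omega t$ with
$$
c:=\big\langle r\,\gamma'(y)\,(\Theta(y)-\Delta y)\big\rangle>0.\tag{5}
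$$
On $\mathbb R^2$ use the coordinates $V=|x|^2$ and the polar angle $\theta$. Let $\varphi(V)$ be continuous, zero near $0$, and equal to one for $V\ge1$. Let $q(V)$ be continuous, positive definite, proper, linear near $0$, and equal to $c$ on $[1,M]$. With $k=\varphi(V)y(\theta)$, define the plant
$$
\dot\theta=\omega,\qquad \dot V=-q(V)-r(\theta)\,\gamma'(k)\,\big(u-\Theta(k)\big).
$$
Then $V$ is a CLF with decay rate $W=q$. Its minimum-norm controller is $u_0=\Theta(k)$, so $\kappa(u_0)=k$. If $r\equiv1$, this is a $\gamma$-regulator. For $u=\Delta y$ and $V\in[1,M]$, the expression for $\dot V$ depends only on $\theta$ and has mean zero. For large $M$, the loop therefore has a periodic solution in this annulus.

If $\Delta\notin\mathcal M_\gamma$, Lemma 1 provides (5) with $r\equiv1$. If $\Delta$ is nonconstant, choose $\omega$ with $\operatorname{Im}\Delta(i\omega)\neq0$ and take $y=\sin\theta$. Then $\Delta y\ne0$ at $\theta=0$, so $\gamma'(y)(\Theta(y)-\Delta y)$ is positive on one side of that point. Concentrating $r$ there gives (5). ∎

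## 4. Guaranteed Margins as Functions of the Control Cost

Let $R_1(\gamma)$ and $R_\infty(\gamma)$ be the radii of the largest open balls about $\Delta=1$ contained in $\mathcal M_\gamma$, in the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We call $R_\infty$ the guaranteed disk margin. Define $R_\infty^{(n)}$ in the same way, counting only actuators of order at most $n$. Set
$$
p=\sup_{s>0}\frac{s\gamma'(s)}{\gamma(s)},\qquad a_-=\inf_{s>0}\frac{\gamma(s)}{s^2},\qquad a_+=\sup_{s>0}\frac{\gamma(s)}{s^2},\qquad\chi=\frac{a_+}{a_-},
$$
with infinite values allowed and $1/\infty=0$. A hat denotes the Fourier transform.

**Theorem 2 (Guaranteed margins).**

1. *$R_1(\gamma)=1/p$.*
2. *With the infimum taken over nonzero test signals,*
$$
R_\infty(\gamma)=\inf_y\frac{2\pi\int\gamma(y)\,dt}{\int|\hat y|\,\big|\widehat{\gamma'(y)}\big|\,d\omega}.\tag{6}
$$
*Moreover,*
$$
\boxed{\ \frac1{2\sqrt{(p-1)\chi}}\ \le\ R_\infty(\gamma)\ \le\ \min\Big\{\frac1p,\ \frac8{\pi\sqrt\chi}\Big\}\ }\tag{7}
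$$
*and $R_\infty(\gamma)>0$ if and only if $\chi<\infty$.*
3. *$R_\infty(\gamma)\le1/2$, with equality if and only if $\gamma$ is quadratic.*
4. *Let $\gamma(s)=|s|^p$ with $1<p<\infty$, $p\ne2$, and put $\vartheta=|1/2-1/p|$. For each $\varepsilon>0$ there are $c,C>0$ such that $c\,n^{-\vartheta-\varepsilon}\le R_\infty^{(n)}\le C\,n^{-\vartheta}$ for all $n\ge1$.*

*Proof.* **Part (1).** Young's inequality and (1) give
$$
\Big|\int\gamma'(y(t))\,y(t-\tau)\,dt\Big|\le\int\big[\ell\gamma(\gamma'(y))+\gamma(y)\big]dt=\int y\gamma'(y)\,dt\le p\int\gamma(y)\,dt .
$$
Hence (4) holds when $\|\Delta-1\|_1\le1/p$. A constant gain $d<1-1/p$ satisfies $ds<\Theta(s)$ for some $s>0$, and so violates (4).

**Part (2).** Plancherel's theorem gives "$\ge$" in (6).

For the converse, fix $R<R_\infty$. Let $y$ be bounded and periodic, and let $y_j,\sigma_j$ be the Fourier coefficients of $y$ and $\gamma'(y)$ at the harmonics $\omega_j$. Choose real stable all-pass functions $b_j$ of order at most one with $b_j(i\omega_j)y_j\bar\sigma_j=|y_j\sigma_j|$. Put
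$$
D_\eta(s)=\sum_{j=1}^Jb_j(s)\,\frac{2\eta s}{s^2+2\eta s+\omega_j^2}.
$$
As $\eta\downarrow0$, we have $\|D_\eta\|_\infty\to1$ and $D_\eta(\pm i\omega_j)\to b_j(\pm i\omega_j)$ for $1\le j\le J$. At the other harmonics $D_\eta\to0$. Thus $1-RD_\eta\in\mathcal M_\gamma$ for small $\eta$, and Lemma 1 yields
$$
R\sum_{1\le|j|\le J}|y_j\sigma_j|\le\langle\gamma(y)\rangle .
$$
Apply this to the $T$-periodization of a test signal, and let $J\to\infty$ and then $T\to\infty$. The sums become Riemann sums, and (6) follows.

For the lower bound in (7), note that $\gamma(s)\le a_+s^2$ implies $\ell\gamma(\sigma)\ge\sigma^2/(4a_+)$. By (1), $\gamma'^2\le4a_+(p-1)\gamma$. Also $s^2\le\gamma(s)/a_-$. Now apply Cauchy–Schwarz in (6). The bound is positive when $\chi<\infty$, because $s\gamma'(s)\le\gamma(2s)\le4\chi\gamma(s)$.

The bound $R_\infty\le1/p$ follows from part (1). For the other upper bound, let $S>0$ be a random variable with finitely many values. Take independent copies $S_j$ and independent fair signs $\epsilon_j$, and insert $y=\sum_{j=1}^n\epsilon_jS_j\mathbf 1_{[j,j+1)}$ in (6). For $\omega\notin\pi\mathbb Z$, the vector
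$$
n^{-1/2}\sum_{j}\epsilon_j\,\big(S_j,\gamma'(S_j)\big)\,e^{-ij\omega}
$$
converges in law to a circular complex Gaussian vector $(X,Y)$. Its covariance is the second-moment matrix of $(S,\gamma'(S))$. Taking expectations, dividing by $n$ and using Fatou's lemma, we get
$$
R_\infty\,\mathbb E|XY|\le\mathbb E\gamma(S).\tag{8}
$$
The conditional mean of $|Y|$ given $X$ is nondecreasing in $|X|$. Therefore
$$
\mathbb E|XY|\ge\mathbb E|X|\,\mathbb E|Y|=\tfrac\pi4\big(\mathbb ES^2\;\mathbb E\gamma'(S)^2\big)^{1/2}.
$$
Let $S$ take two values $s_1,s_2$, with probabilities proportional to $1/\gamma(s_i)$. Since $\gamma'(s)\ge\gamma(s)/s$, (8) gives
$$
R_\infty\le\frac8\pi\Big(\frac{\gamma(s_1)/s_1^2}{\gamma(s_2)/s_2^2}\Big)^{1/2}.
$$
Optimizing over $s_1,s_2$ completes (7).

**Part (3).** For quadratic $\gamma$, (7) gives $R_\infty=1/2$. Conversely, suppose $R_\infty\ge1/2$. Then $p\le2$ and $\chi<\infty$, so $\gamma(s)/s^2$ is nonincreasing, from $a_+<\infty$ to $a_->0$. By convexity, $\gamma'(s)/s$ tends to $2a_+$ at zero and to $2a_-$ at infinity. In (8), take probabilities proportional to $s_i^{-2}$ and let $s_1\to0$, $s_2\to\infty$. With independent standard circular Gaussians $X_1,X_2$, this gives
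$$
R_\infty\,\mathbb E\big|(X_1+X_2)(2a_+\bar X_1+2a_-\bar X_2)\big|\le a_++a_- .
$$
The product inside the modulus has mean $2(a_++a_-)$. If $a_+\ne a_-$, it is almost surely nonreal, which forces $R_\infty<1/2$. Hence $a_+=a_-$.

**Part (4).** Here $I_\Delta(y)=\|y\|_{L^p}^p+p\int|y|^{p-2}y\,(\Delta-1)y\,dt$. We use two published results.

- If $\nu>2$ and $\vartheta<1/\nu$, the $L^p$ norm of a Fourier multiplier is at most a constant times the sum of its supremum and its $\nu$-variation [14].
- For $p\ne2$, every bounded operator $D$ on real $L^p$ satisfies $\sup_{\|y\|=1}\big|\int|y|^{p-2}y\,Dy\big|\ge c_p\|D\|$, with $c_p>0$ [15].

Let $D$ have order at most $n$ and $\|D\|_\infty\le1$. The real and imaginary parts of $D(i\omega)$ are rational of degree at most $2n$, so each has total variation at most $4n$. The $\nu$-variation of $D$ is thus $O(n^{1/\nu})$. The first result and Hölder's inequality give the lower bound.

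For the upper bound, take $D_n=\big((1-s)/(1+s)\big)^n$. Fix a real Schwartz function $y\ne0$ with spectrum in $1\le|\omega|\le2$. Van der Corput's lemma gives $\sup|D_ny|\le Cn^{-1/2}$, while $D_n$ preserves the $L^2$ norm. For $p<2$ this implies $\|D_ny\|_{L^p}\ge cn^{\vartheta}$. By duality, the $L^p$ operator norm of $D_n$ is at least $cn^\vartheta$ for $p>2$ as well. By the second result, one of $1\pm Cn^{-\vartheta}D_n$ violates (4) when $C$ is large. ∎

**Example 1 (Gain margin without disk margin).** The cost in [1, Example 1] is
$$
\gamma(s)=s\ln(1+s)+\frac{\alpha s}{\ln(e+1/s)},\qquad \alpha>0 .
$$
Each summand satisfies $s\gamma'\le2\gamma$, so $R_1\ge1/2$. The guaranteed gain reduction margin is thus at least the linear-quadratic one. However, $\chi=\infty$, so $R_\infty=0$. Similarly, $\gamma(s)=s^2+cs^4$ has $R_1=1/4$ and $R_\infty=0$ for every $c>0$. △

## 5. Linear Plants with Quadratic State Cost

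The plant in the proof of Theorem 1 was built around the offending signal. We now restrict attention to the direct problem
$$
\dot x=Ax+Bu,\qquad V_\eta(x_0)=\inf_{u:\ x(t)\to0}\int_0^\infty\big[\eta|x|^2+\gamma(u)\big]dt,\tag{9}
$$
with $(A,B)$ controllable and one input. We first record some standard properties.

**Lemma 2.** *For $\eta\ge0$, the function $V_\eta$ is convex and $C^1$. Put $k_\eta=-\psi(B^\top\nabla V_\eta)$. For $\eta>0$ this is a $\gamma$-regulator, and $k_\eta\to k_0$ locally uniformly as $\eta\downarrow0$.*

*Proof.* The function $V_\eta$ is finite and convex, hence locally Lipschitz. It is the value of the problem on $[0,1]$ with terminal cost $V_\eta$, which has a minimizer $u$ because $\gamma$ is superlinear. Truncating $u$ at a level $M$, to $u_M$, saves at least $\gamma'(M)\|u-u_M\|_{L^1}$ in control cost. It adds at most $C\|u-u_M\|_{L^1}$ to the other terms. Hence $u$ is bounded.

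Add to $u$ a bounded control, linear in $\xi$, that steers $\xi$ to zero in unit time. This gives a differentiable upper bound for $V_\eta(x_0+\xi)$ that is exact at $\xi=0$. A convex function with such bounds at every point is $C^1$. Dynamic programming then gives (2). For $\eta>0$, $V_\eta$ is positive definite, and it is proper by convexity.

Controls that reach zero in finite time approach $V_0$, so $V_\eta\to V_0$ pointwise. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients [16, Theorem 25.7]. ∎

**Theorem 3 (Necessity for linear plants).** *Let $\gamma$ be as in Section 2 and real analytic on $(0,\infty)$. Let $\Delta\notin\mathcal M_\gamma$ and $\varepsilon>0$. Then there are an actuator $\tilde\Delta$ with $\|\tilde\Delta-\Delta\|_1<\varepsilon$, a controllable single-input pair $(A,B)$, and $\eta>0$, such that the loop*
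$$
\dot x=Ax+Bu,\qquad u=\tilde\Delta\,k_\eta(x)
$$
*has a nonzero periodic (possibly constant) solution.*

Thus, in either norm, an open set of actuators is tolerated by all the regulators (9) with $\eta>0$ exactly when it lies in $\mathcal M_\gamma$. Theorem 2 then gives the following.

**Corollary 1.** *For $\gamma$ as in Theorem 3, the margins guaranteed over the regulators (9) with $\eta>0$ are exactly $R_1(\gamma)$ and $R_\infty(\gamma)$. If $\chi=\infty$, then for every $\varepsilon>0$ one of these regulators fails to tolerate an actuator with $\|\Delta-1\|_\infty<\varepsilon$. This applies to $|u|^p$ for $1<p<\infty$, $p\ne2$, and to both costs in Example 1.*

These statements concern guarantees that are uniform over plants, and a particular regulator may have a larger margin. The proof gives no bound on the orders of $A$ and $\tilde\Delta$. Accordingly, the upper bound in Theorem 2(4) is not claimed for linear plants.

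The idea of the proof is to use a bank of weakly unstable oscillators with widely separated growth rates. Under a periodic input, each oscillator changes one harmonic of the costate signal $\gamma'(k)$, subject to one conservation law. For a quadratic cost, the law holds for each harmonic separately, which is Kalman's return-difference equality. For any other analytic cost, the changes do not commute, and only the total is conserved.

## 6. Proof of Theorem 3

Signals in this section are $2\pi$-periodic, with inner product $\langle PQ\rangle$. A signal is *antiperiodic* if $P(\theta+\pi)=-P(\theta)$. Let $\mathcal L_a$ be the plane spanned by $\cos(2a-1)\theta$ and $\sin(2a-1)\theta$, and let $E_N=\mathcal L_1\oplus\dots\oplus\mathcal L_N$. Write $\Pi_a$ and $\Pi$ for the orthogonal projections onto $\mathcal L_a$ and $E_N$. Define
$$
\Gamma(P)=\langle\ell\gamma(P)\rangle,\qquad F_w(P)=\Gamma(P)-\langle wP\rangle,\qquad S_w=\{P\in E_N:F_w(P)=0\}.
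$$
Here $w$ represents the plant input and $P$ the signal $\gamma'(k)$.

The function $\Gamma$ is $C^1$, strictly convex and superlinear, so its gradient $P\mapsto\Pi\psi(P)$ is a homeomorphism of $E_N$. If $\langle wP\rangle>0$, exactly one positive multiple of $P$ lies on $S_w$. We denote it by $\operatorname{pr}_w(P)$; it is continuous in $(P,w)$.

Two points of $S_w$ are *adjacent* if their difference lies in a single plane $\mathcal L_a$. Finite chains of adjacent points partition $S_w$ into *classes*. A pair $(P,w)\in E_N\times E_N$ is **reachable** if $P$ is in the class of $0$ in $S_w$.

### 6.1. Linear plants realize reachable pairs

**Lemma 3.** *Let $(P,w)$ be reachable, with $P\ne0$, and let $M,\beta>0$. There are a controllable pair $(A,B)$, with spectrum in the open right half-plane, and $\eta>0$ with the following property. For every continuous periodic $u$ with $|u|\le M$ and $\Pi u=w$, the periodic solution $x_u$ of $\dot x=Ax+Bu$ satisfies*
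$$
\sup_t|k_\eta(x_u(t))-\psi(P(t))|\le\beta .
$$

*Proof.* Take a chain $0=P^0,\dots,P^L=P$ in $S_w$, with $P^l-P^{l-1}=\operatorname{Re}(Z_le^{ij_l\theta})$ and $Z_l\ne0$.

*Step 1: one oscillator for each link.* The function
$$
\Phi_l(z)=F_w\big(P^{l-1}+\operatorname{Re}(ze^{ij_l\theta})\big)
$$
is strictly convex on $\mathbb C$ and vanishes at $0$ and $Z_l$. We claim that, for some $\lambda_l=1+i\nu$, the point $Z_l$ is critical for
$$
K(z)=\int_0^\infty\Phi_l(e^{-\lambda_l\rho}z)\,d\rho .
$$
Let $d_1(\nu)$ and $d_2(\nu)$ be the derivatives of $K$ at $Z_l$ in the directions $Z_l$ and $iZ_l$. Both are continuous in $\nu$, and
$$
d_1+\nu d_2=-\int_0^\infty\frac{d}{d\rho}\Phi_l(e^{-\lambda_l\rho}Z_l)\,d\rho=\Phi_l(Z_l)-\Phi_l(0)=0 .
$$
As $|\nu|\to\infty$, $d_1$ tends to the integral over $\rho$ of the mean of $D\Phi_l(z)z$ on the circle $|z|=e^{-\rho}|Z_l|$. This is positive, because $(D\Phi_l(z)-D\Phi_l(-z))z>0$. So $d_2$ has opposite signs for large positive and large negative $\nu$. At a zero of $d_2$ we also have $d_1=0$, which proves the claim.

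For small $\delta>0$, put $\delta_l=\delta^{L+1-l}$ and $\mu_l=\delta_l\lambda_l-ij_l$. The plant is
$$
\dot x_l=\mu_lx_l+\delta_lu,\qquad x_l\in\mathbb C,\quad l=1,\dots,L .
$$
The $\mu_l$ are nonreal and have distinct positive real parts, so this real system of order $2L$ is controllable. Its periodic solution is
$$
x_l(t)=-\delta_l\int_0^\infty e^{-\mu_l\tau}u(t+\tau)\,d\tau.\tag{10}
$$

*Step 2: the feedback for $\eta=0$.* For $z\in\mathbb C^L$, let $\sigma(\tau)=\sum_l\operatorname{Re}(z_le^{-\mu_l\tau})$. Suppose that
$$
x_l=-\delta_l\int_0^\infty e^{-\mu_l\tau}\psi(\sigma(\tau))\,d\tau\qquad\text{for all }l.\tag{11}
$$
Then the control $\psi(\sigma)$ drives $x$ to zero with finite cost. Any finite-cost control $\tilde u$ that drives $\tilde x$ to zero satisfies $\tilde x_l=-\delta_l\int_0^\infty e^{-\mu_l\tau}\tilde u\,d\tau$. By convexity,
$$
\int\gamma(\tilde u)-\int\gamma(\psi(\sigma))\ge\int\sigma\,(\tilde u-\psi(\sigma))=-\sum_l\operatorname{Re}\frac{z_l(\tilde x_l-x_l)}{\delta_l}.
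$$
This shows that $\psi(\sigma)$ is optimal and identifies $\nabla V_0(x)$. In particular, $k_0(x)=\psi(\sigma(0))$.

*Step 3: separation of time scales.* Fix $t$ and write $z_l=\zeta_le^{ij_lt}$. For the state (10), equation (11) becomes $\Psi^\delta(\zeta)=0$, where
$$
\Psi_l^\delta(\zeta)=\delta_l\int_0^\infty e^{-\delta_l\lambda_l\tau}e^{ij_l(t+\tau)}\big[\psi(\sigma(\tau))-u(t+\tau)\big]d\tau,
$$
$$
\sigma(\tau)=\sum_n\operatorname{Re}\big(\zeta_ne^{-\delta_n\lambda_n\tau}e^{ij_n(t+\tau)}\big).
$$
Substitute $\rho=\delta_l\tau$ and let $\delta\to0$. On compact subsets of $\rho>0$, the factor $e^{-\delta_n\lambda_n\tau}$ tends to $1$ for $n<l$ and to $0$ for $n>l$. The integrand is bounded by $Ce^{-\rho}$. Averaging over the fast phase gives the limit
$$
\Psi_l(\zeta)=\int_0^\infty e^{-\lambda_l\rho}\Big\langle e^{ij_l\theta}\Big[\psi\Big(\sum_{n<l}\operatorname{Re}(\zeta_ne^{ij_n\theta})+\operatorname{Re}(\zeta_le^{-\lambda_l\rho}e^{ij_l\theta})\Big)-w\Big]\Big\rangle d\rho .
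$$
The convergence is uniform in $t$, in the admissible $u$, and in bounded $\zeta$.

The map $\Psi$ is triangular. For fixed $\zeta_1,\dots,\zeta_{l-1}$, the conjugate $\overline{\Psi_l}$ is the gradient in $\zeta_l$ of a strictly convex function. Hence $\Psi$ is injective. By Step 1, $\Psi(Z)=0$.

A continuous injective map has Brouwer degree $\pm1$ on each ball about its zero. So for small $\delta$, the map $\Psi^\delta$ has a zero $\zeta$ as close to $Z$ as we wish, uniformly in $t$ and $u$. By Step 2,
$$
k_0(x_u(t))=\psi\Big(\sum_l\operatorname{Re}(\zeta_le^{ij_lt})\Big),
$$
which is within $\beta/2$ of $\psi(P(t))$ for small $\delta$. Fix such a $\delta$. The states (10) satisfy $|x_l|\le M$, so Lemma 2 provides $\eta>0$. ∎

### 6.2. Density of reachable pairs

**Lemma 4.** *Let $\gamma$ be analytic on $(0,\infty)$ and not quadratic. Let $P^*$ be an antiperiodic trigonometric polynomial with exactly $2m$ zeros per period, all simple. Let $w^*$ be continuous and antiperiodic, with nonzero $m$-th harmonic and $F_{w^*}(P^*)=0$. Then, for all large $N$, every pair $(P,w)\in E_N\times E_N$ that satisfies $F_w(P)=0$ and is close enough to $(P^*,\Pi w^*)$ is a limit of reachable pairs.*

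*Proof.* Let $\mathcal O\subset E_N$ be the open set of polynomials with only simple zeros. For $P\in\mathcal O$, put
$$
H_P=\psi'(P)\in L^1,\qquad c_n(P)=\langle H_Pe^{-2in\theta}\rangle .
$$

*Step 1: regularity and coupling.* The function $\psi$ is analytic away from zero, and $\psi'$ is locally integrable. Near each zero of $P$, substitute $s=P(\theta)$ in the integrals defining $\Gamma$ and $c_n$. The singular factor then no longer depends on $P$, while $\theta$ is analytic in $(s,P)$. It follows that $\Gamma$ and the $c_n$ are analytic on $\mathcal O$, and that $Dc_n(P)v$ is continuous in $v$ for the $C^1$ norm. Since $\psi$ is locally absolutely continuous, the Hessian of $\Gamma$ is $(v,\tilde v)\mapsto\langle H_Pv\tilde v\rangle$.

If $v$ is smooth and vanishes near the zeros of $P$, then $Dc_n(P)v=\langle\psi''(P)\,v\,e^{-2in\theta}\rangle$. Because $\gamma$ is not quadratic, $\psi''(P)$ is nonzero on some arc. No nontrivial trigonometric polynomial vanishes on an arc, so the real and imaginary parts of these functionals, for $n\ge1$, are linearly independent. Approximating $v$ by polynomials gives the following.

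> **(S)** For fixed $P$ and $n$, the map $(c_1,\dots,c_n):\mathcal O\to\mathbb C^n$ is a submersion at $P$ once $N$ is large.

For $a<b$, let $H_{ab}$ be the Hessian block on $\mathcal L_a\times\mathcal L_b$. In complex amplitudes $Z,\tilde Z$, it equals
$$
\tfrac12\operatorname{Re}\big[(Z\bar c_{a+b-1}+\bar Z\bar c_{b-a})\tilde Z\big].
$$
It is nonzero if $c_{b-a}\neq0$, and nondegenerate if $|c_{b-a}|\ne|c_{a+b-1}|$. Call the pair $\{a,b\}$ *short* if $b-a\le2$.

Let $\mathcal C$ be the component of $\mathcal O$ containing $P^*$. For large $N$, none of the functions $|c_l|^2-|c_n|^2$ with $l\in\{1,2\}$ and $n>l$ vanishes identically on $\mathcal C$. Indeed, (S) gives a fixed polynomial near $P^*$ with $c_1c_2\ne0$. At that point the Riemann–Lebesgue lemma settles all but finitely many $n$, and (S) settles the rest. Thus all short blocks are nondegenerate outside a proper analytic subset of $\mathcal C$.

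*Step 2: a path from $P^*$ to a pure harmonic.* By antiperiodicity, $m$ is odd. Since $\langle w^*P^*\rangle=\Gamma(P^*)>0$, there is $\theta_0$ at which $w^*$ and $P^*$ are both positive. After moving $\theta_0$ slightly, we can choose a pure $m$-th harmonic $P^\circ$ with $P^\circ(\theta_0)>0$ and $\langle w^*P^\circ\rangle>0$.

Move the zeros of $P^*$ onto those of $P^\circ$ by an isotopy of the circle that fixes $\theta_0$ and commutes with the shift by $\pi$. Then interpolate linearly. This gives a path $Q_s$ of smooth antiperiodic functions from $P^*$ to $P^\circ$, with simple zeros and $Q_s(\theta_0)>0$.

Let $\varphi\ge0$ be a nonzero smooth $\pi$-periodic bump, supported where $w^*Q_s>0$ for all $s$. Consider $(1+t\varphi)Q_s$. First raise $t$ from zero to a large value, then run $s$, then lower $t$ to zero. Along this path the zeros stay simple and the inner product with $w^*$ stays positive.

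Truncating the Fourier series at a high order preserves both properties and the endpoints. Applying $\operatorname{pr}_{w^*}$ gives a path in $S_{w^*}\cap\mathcal C$ from $P^*$ to a pure harmonic.

By (S) and compactness, for large $N\ge3$ the path lies in the open set $U\subset\mathcal C$ on which $c_1$ is a submersion. Fix such an $N$, large enough for Step 1 as well. Choose a connected open neighborhood $\Omega$ of the path such that
$$
\Omega_w:=\operatorname{pr}_w(\Omega)\subset U\qquad\text{for all $w$ near $\Pi w^*$.}
$$
The set $\Omega_w$ is connected and open in $S_w$. It contains $S_w\cap\Omega$ and a point adjacent to $0$.

*Step 3: brackets.* For $P\in S_w\cap\mathcal O$, put
$$
G=\Pi\psi(P)-w,\qquad G_a=\Pi_aG,\qquad X_a=\partial_\theta G_a,\qquad e_{ab}=\langle H_PX_aX_b\rangle .
$$
Here $G$ is the gradient of $F_w$. The equation $F_w(P)=0$ is equivalent to
$$
\langle GP\rangle=\langle\gamma(\psi(P))\rangle,\tag{12}
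$$
whose right side is positive. In particular, $S_w\cap\mathcal O$ is an analytic manifold of dimension $2N-1$.

The vector field $X_a$ takes values in $\mathcal L_a$ and is orthogonal to $G$, so its flow preserves classes. Call $P$ *good* if the graph on $\{1,\dots,N\}$ whose edges are the pairs with $e_{ab}\ne0$ is connected.

At a good point all $G_a$ are nonzero. A vector orthogonal to all the $X_a$ therefore has the form $\xi=\sum_at_aG_a$. Since
$$
[X_a,X_b]=\partial_\theta\Pi_b(H_PX_a)-\partial_\theta\Pi_a(H_PX_b),
$$
integration by parts gives
$$
\langle\xi\,[X_a,X_b]\rangle=(t_a-t_b)\,e_{ab}.
$$
If $\xi$ is also orthogonal to the brackets, all the $t_a$ are equal. So the fields and their brackets span the tangent space of $S_w$. By the Chow–Rashevskii theorem [17], *a good point is interior to its class*.

*Step 4: for almost every $w$, the bad points do not separate.* Use $(P,G)$ in place of $(P,w)$ as analytic coordinates on $U\times E_N$. If the graph is disconnected, some $a$ and $a+1$ lie in different components. A third index, $a-1$ or $a+2$, is then not joined to both. So $e_{a,a+1}=0$, and $e$ vanishes on a second short pair.

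For fixed $P$, the bad $G$ form a semialgebraic cone. There are three cases.

- If $c_1(P)=0$, then $P$ lies in a set of codimension two, since $c_1$ is a submersion.
- If $c_1(P)\ne0$ and some short block is degenerate, then $P$ lies in a set of codimension at least one. The cone also has codimension at least one, since each $e_{a,a+1}$ is a nonzero quadratic form in $G$.
- Otherwise the cone has codimension at least two. Either some $G_a$ vanishes, or two short equations hold with independent differentials. Independence holds because each of the two pairs has an index outside the other, and the blocks are nondegenerate.

The affine hyperplane (12) misses the origin, so intersecting with it lowers the dimension of each cone. The bad pairs satisfying (12) thus form a semianalytic set of dimension at most $4N-3$. Such a set is a countable union of analytic manifolds [18].

By Sard's theorem, for almost every $w$ the bad points of $S_w\cap U$ form a countable union of manifolds of dimension at most $2N-3$. They are also relatively closed. For such $w$ near $\Pi w^*$, the good points of $\Omega_w$ are therefore dense and connected. By Step 3, they lie in a single class.

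*Step 5: the class of $0$ is open for an open dense set of $w$.* First, a class with an interior point is open. To see this, let $P\ne\tilde P$ be adjacent. By strict convexity, $F_w(\tilde P+t(P-\tilde P))$ changes sign at $t=1$. So every point of $S_w$ near $\tilde P$ is adjacent to a point near $P$, and being interior passes along chains. It remains to find a good point in the class of $0$.

For $t>0$, let
$$
\phi(t)=\Gamma(t\cos\theta)=\frac2\pi\int_0^t\frac{\ell\gamma(s)}{\sqrt{t^2-s^2}}\,ds .
$$
Integration by parts gives $c_1(t\cos\theta)=\phi''(t)-\phi'(t)/t$. If this vanished identically, $\phi$ would be quadratic. So would $\ell\gamma$, by uniqueness for Abel's integral equation. Hence, on $\mathcal L_1\setminus\{0\}$, $c_1$ vanishes only at isolated amplitudes.

If $\Pi_1w\ne0$, the closed curve $S_w\cap\mathcal L_1$ passes through $0$, so it contains a point $P\ne0$ with $c_1(P)\ne0$. This point is adjacent to $0$. Keep $P$ fixed and vary $w$ subject to (12). The nonzero quadratic forms $e_{a,a+1}$ cannot vanish identically on that affine hyperplane. So an arbitrarily small change of $w$ makes $P$ good. The point $\operatorname{pr}_w(P)$ remains good for all nearby $w$, which proves the claim.

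*Conclusion.* A dense set of $w$ near $\Pi w^*$ satisfies both Step 4 and Step 5. For these $w$, the class of $0$ is open and meets $\Omega_w$. It therefore contains one good point of $\Omega_w$, hence all of them, and is dense in $\Omega_w$. The lemma follows from the continuity of $\operatorname{pr}_w$. ∎

### 6.3. Closing the loop

*Static violation.* Suppose that $\Delta(0)s<\Theta(s)$ for some $s>0$. Take the scalar plant $\dot x=Ax+u$, with
$$
A=\Delta(0)s,\qquad\eta=\gamma'(s)(\Theta(s)-A)>0 .
$$
At $x=-1$, equation (2) says that $\sigma=-V_\eta'(-1)>0$ solves $\ell\gamma(\sigma)-A\sigma=\eta$. The unique positive solution is $\gamma'(s)$. So $k_\eta(-1)=s$, and $x=-1$ is an equilibrium of the loop with $\Delta$.

*Reduction to a signal on $S_w$.* In the remaining case, we make finitely many arbitrarily small changes to $\Delta$. We keep their total below $\varepsilon/2$ and retain the symbol $\Delta$.

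Add a small positive constant, so that $\Delta(0)s>\Theta(s)$ for all $s>0$ while still $\Delta\notin\mathcal M_\gamma$. A long constant pulse now has $I_\Delta>0$. By Lemma 1, $\bar I_\Delta$ takes both signs on antiperiodic signals of some common period. Rescale time to make this period $2\pi$. Rescaling preserves $\|\cdot\|_1$, and replacing $(A,B)$ by $(\omega A,\omega B)$ does not change the optimal feedback.

By (1),
$$
\bar I_\Delta(\psi(P))=\langle P\,\Delta\psi(P)\rangle-\Gamma(P).
$$
By uniform approximation, this function takes both signs on the connected set $E_{N_0}\setminus\{0\}$ for some $N_0$. It therefore vanishes at some $P^*\ne0$. With $y^*=\psi(P^*)$ and $w^*=\Delta y^*$, this reads
$$
F_{w^*}(P^*)=0.\tag{13}
$$
After any small change of $P^*$ or $\Delta$, we can restore (13) by multiplying $\Delta$ by a number close to one.

We claim that we can arrange the following for some $N$.

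> **(R)** $\Pi_ay^*\ne0$ for all $a\le N$, and $(P^*,\Pi w^*)$ is a limit of reachable pairs.

Suppose $\gamma$ is not quadratic. Perturb $P^*$ so that its zeros are simple and $\Pi_ay^*\ne0$ for $a\le N_0$. Both conditions are open and dense, the second because $\nabla\Gamma$ is a homeomorphism. Add a small constant to $\Delta$ so that it vanishes at no odd harmonic, and restore (13). The number of zeros $2m$ satisfies $m\le2N_0-1$, so the $m$-th harmonic of $w^*$ is nonzero. Lemma 4 applies and provides $N$. A further small perturbation of $P^*$ in $E_N$, with (13) restored, gives (R).

If $\gamma$ is quadratic, then $\Delta(0)>1/2$ and $\Delta\notin\mathcal M_\gamma$ imply $\operatorname{Re}\Delta(i\omega)=1/2$ for some $\omega>0$. Rescale time instead so that $\omega=1$. Then (13) and (R) hold with $N=1$ and $P^*=\cos\theta$, which is adjacent to $0$.

*A fixed point.* Let $w\in E_N$ be near $\Pi w^*$, and let $y$ be continuous, periodic and uniformly near $y^*$. There is a unique real linear combination $D_{w,y}$ of $(s+1)^{-1},\dots,(s+1)^{-2N}$ such that
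$$
\Pi\,(\Delta+D_{w,y})\,y=w .
$$
Indeed, by (R) this is an interpolation problem at the $2N$ points $\pm i(2a-1)$. Its solution is continuous in $(w,y)$ and vanishes at $(\Pi w^*,y^*)$. Choose $\beta>0$ such that $w\neq0$, $y\neq 0$ and $\|D_{w,y}\|_1<\varepsilon/2$ whenever
$$
|w-\Pi w^*|\le\beta,\qquad\sup|y-y^*|\le\beta .
$$

By (R), there is a reachable pair $(P,w)$ with $|w-\Pi w^*|\le\beta$ and $\sup|\psi(P)-y^*|\le\beta/2$. Apply Lemma 3 to it, with tolerance $\beta/2$ and $M=(\|\Delta\|_1+\varepsilon)(\sup|y^*|+\beta)$. The map
$$
y\longmapsto k_\eta(x_u),\qquad u=(\Delta+D_{w,y})\,y,
$$
then sends the closed ball of radius $\beta$ about $y^*$, in the space of continuous periodic functions, into itself. It is continuous. It is compact because the $x_u$ are uniformly bounded and uniformly Lipschitz.

Schauder's theorem gives a fixed point $y$. For the fixed actuator $\tilde\Delta=\Delta+D_{w,y}$, the signals $x_u$ and $u=\tilde\Delta k_\eta(x_u)$ form a periodic solution of the loop. It is nonzero because $\Pi u=w\ne0$. This proves Theorem 3. ∎

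## 7. Conclusions

The contractor of [1] determines which stable rational actuators are tolerated by all single-input regulators with a given unweighted control cost. A peak-to-peak margin survives whenever $s\gamma'(s)/\gamma(s)$ is bounded. A disk margin survives only when $\gamma$ is comparable to a quadratic, and Kalman's value belongs to quadratic costs alone. For analytic costs, these limits are already sharp for linear plants with quadratic state cost. How the margin of a linear plant depends on the order of the plant remains open.
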